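# The exact price of a finite inner loop in meta-learning with Moreau envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order meta-learning spends a fixed number $N$ of gradients on each task, and its known guarantees stop at a neighborhood of the solution. We determine the smallest possible radius of this neighborhood, constant included. For $\mu$-strongly convex, $L$-smooth tasks and the Moreau envelope objective, it equals
$$\frac{\omega_N\,\sigma_*}{\sqrt{\mu_FL_F}}.$$
Here $\sigma_*^2$ is the variance of the meta-gradients at the solution, $\mu_F$ and $L_F$ are the curvature bounds of the envelope, and $\omega_N$ comes from a scalar recursion. The lower bound holds for every randomized algorithm, even with exponentially many tasks. A simple first-order method attains it for every $N$ and every value of the adaptation parameter. When that parameter is small, the multistep version of FO-MAML loses a factor of at least $2^{N-1}$, and the most accurate meta-gradient estimator can lose a factor of order $\sqrt{L/\mu}$.

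## 1 Introduction

Meta-learning searches for a model that adapts quickly to a new task (Finn et al., 2017). A convenient formulation, also used in personalized federated learning, is the Moreau envelope objective of Zhou et al. (2019):
$$\min_{x\in\mathbb R^d}F(x):=\mathbb E_{f\sim\mathcal P}\,F_f(x),\qquad F_f(x):=\min_z\Big\{f(z)+\frac1{2\alpha}\|z-x\|^2\Big\}.\tag{1}$$
Tasks are often plentiful, while each one is available only briefly. The inner problem is then never solved exactly.

Chapter 3 of Hanzely (2023), based on Mishchenko et al. (2023), studies this situation. Its method FO-MuML sets $z_0=x$ and $z_{j+1}=x-\alpha\nabla f(z_j)$, and uses $\nabla f(z_{N-1})$ in place of $\nabla F_f(x)$. The case $N=2$ is FO-MAML. For $\alpha L\le1/\sqrt6$ and a vanishing outer stepsize, the method reaches a neighborhood of radius $\sqrt{18}\,(\alpha L)^N\sigma_*/\sqrt{\mu L}$.

This neighborhood could be due to the analysis, to the method, or to the problem. We therefore ask:

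> *With unlimited tasks but only $N$ gradients from each, how close to the solution can one get?*

### 1.1 Contributions

- **Exact limit.** We compute the minimax error for all $N$, $\alpha$ and $0<\mu<L$ (Theorem 1).
- **Lower bounds.** The limit binds all randomized algorithms, even if they also receive Hessians (Theorem 2). It also binds memoryless coordinate-free methods that revisit two tasks forever (Theorem 3).
- **Optimal algorithm.** We attain the limit by adding one moving average to a known inner solver. The method needs no restriction on $\alpha$, and $N$ inner steps reduce the outer iteration bound by up to a factor $N^2$ (Theorem 4).
- **Nonconvex tasks.** The same constant $\omega_N$ gives the least possible gradient norm at fixed points, relative to the spread of the meta-gradients there (Theorem 5).
- **Existing inner loops.** The FO-MuML radius above is tight up to a constant when $L\ge2\mu$, but FO-MuML is not optimal. Neither is the direct use of the best proximal solver (Propositions 1 and 2).

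**Table 1.** Limiting distance to the solution, divided by $\sigma_*$. Here $B_N=\omega_N/\sqrt{\mu_FL_F}$ and $\kappa=L/\mu$.

| Method | Range | Limiting distance | Reference |
|---|---|---|---|
| FO-MuML | $\alpha L\le1/\sqrt6$ | $\le\sqrt{18}\,(\alpha L)^N/\sqrt{\mu L}$ | Hanzely (2023) |
| FO-MuML | $\alpha\to0$ | $\ge(2^{N-1}-o(1))B_N$ | Proposition 1 |
| Optimal proximal solver | $\alpha\to0$, $N\ge2$ | $\ge(\sqrt\kappa/2-o(1))B_N$ | Proposition 2 |
| **Algorithm 1** | all $\alpha$ | $\le B_N$ | Theorem 4 |
| **Any algorithm** | all $\alpha$ | $\ge B_N$ | Theorem 2 |

### 1.2 Related work

Zhou et al. (2019) assume that inner problems are solved to a prescribed accuracy. Fallah et al. (2020) and Chayti and Jaggi (2024) analyze first-order methods for MAML-type objectives.

Charles and Konečný (2021) describe the bias of local update methods on quadratics. Wang (2026) finds the exact trade-off between bias and conditioning for spectral filters on quadratics. That paper also gives the exact bias of proximal updates beyond quadratics. Its target is the minimizer of the average loss, and it does not count gradient evaluations. We are not aware of an earlier lower bound for (1) in terms of the number of queries per task.

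Our closest technical sources concern a single strongly convex function. They are the Information-Theoretic Exact Method (ITEM) of Taylor and Drori (2023) and the matching lower bound of Drori and Taylor (2022). We use the query points of ITEM and the pattern of inequalities in its proof, and we build on the Drori–Taylor chain construction.

These results determine how accurately one meta-gradient can be estimated. Applied to (1), that accuracy gives a radius of order $\omega_N\sigma_*/\mu_F$. Reaching the geometric mean $\sqrt{\mu_FL_F}$ requires a different output, and proving it optimal requires a hidden direction shared by all tasks.

The idea that the structure of the inner error can save a factor $\sqrt\kappa$ is due to Mishchenko et al. (2023). Our certificate resembles the relative-error criteria of Solodov and Svaiter (1999). The random rotation argument is standard (Woodworth and Srebro, 2016; Carmon et al., 2020).

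## 2 Background and mathematical formulation

### 2.1 Notation

We write $f\in\mathcal F_{\mu,L}$ if $f-\frac\mu2\|\cdot\|^2$ is convex and $(L-\mu)$-smooth. Tasks are drawn from a distribution $\mathcal P$ on $\mathcal F_{\mu,L}$ with $\mathbb E|f(0)|+\mathbb E\|\nabla f(0)\|^2<\infty$. A finite sum is a special case. We assume $0<\mu<L$, except in the *nonconvex case*, where $\mu=-L$ and $\alpha L<1$. Put
$$\mu_F=\frac{\mu}{1+\alpha\mu},\qquad L_F=\frac{L}{1+\alpha L},\qquad q=\frac{1+\alpha\mu}{1+\alpha L}\in(0,1).$$

We use three standard facts (Hanzely, 2023, Chapter 3):

- A point $z$ solves the inner problem at $x$ if and only if $x=z+\alpha\nabla f(z)$. In that case $\nabla F_f(x)=\nabla f(z)$.
- For $\mu>0$, the envelope $F_f$ is $\mu_F$-strongly convex and $L_F$-smooth.
- In the nonconvex case, $F_f$ is $L/(1-\alpha L)$-smooth.

For $\mu>0$, let $x^*$ minimize $F$ and let $\sigma_*^2=\mathbb E\|\nabla F_f(x^*)\|^2$.

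Let $C_0=1$, and let $C_k$ be the larger root of $(C_k-C_{k-1})^2=q(C_k^2-1)$:
$$C_k=\frac{C_{k-1}+\sqrt{q\,(C_{k-1}^2-1+q)}}{1-q}.\tag{2}$$
Define
$$\omega_N=\frac1{\sqrt{C_N^2-1}},\qquad B_N=\frac{\omega_N}{\sqrt{\mu_FL_F}}.$$
We abbreviate $S_k=C_k^2-1$, $\delta=1/C_N$ and $\nu=1-\delta^2$. Thus $\omega_N^2=\delta^2/\nu$.

**Lemma 1.** *We have $(1-\sqrt q)^N\le\delta\le2(1-\sqrt q)^N$ and $\omega_N\le1/(N\sqrt q)$. As $\alpha\to0$ with $N,\mu,L$ fixed, $\omega_N\sim(\alpha(L-\mu)/2)^N$.*

### 2.2 Algorithms with a budget

**Definition 1.** An *algorithm with budget $N$* has oracle access to $T$ independent tasks from $\mathcal P$ and outputs a point $\hat x$. It queries each task at most $N$ times, and a query returns a function value and a gradient. The algorithm may be randomized. It may choose each task and query point using everything observed so far.

Fix $D,\sigma>0$ and define the minimax risk
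$$\mathcal R(N,T)=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\mathcal P:\ \|x^*\|\le D,\ \sigma_*\le\sigma}\mathbb E\|\hat x-x^*\|^2 .$$

**Theorem 1.** *For all $N\ge1$, $\alpha>0$ and $0<\mu<L$,*
$$\lim_{T\to\infty}\mathcal R(N,T)=\min\{D^2,\ B_N^2\sigma^2\}.$$

## 3 Lower bounds

### 3.1 Arbitrary algorithms

**Theorem 2.** *Fix $N,\alpha,\mu,L$ and $\varepsilon\in(0,1)$. There is $c_0>0$ such that the following holds for all sufficiently large even $d$ and all $T\le e^{c_0d}$. For every algorithm with budget $N$, there is a distribution with $\sigma_*=1$ and $\|x^*\|\le B_N$ on which*
$$\mathbb P\big(\|\hat x-x^*\|\ge(1-\varepsilon)B_N\big)\ge1-\varepsilon .$$
*This remains true if queries also return all higher derivatives that exist.*

In the hard instance, each task has its own chain of $N$ directions, and each query uncovers one of them. Behind every chain lies the same further direction, along which $x^*$ is displaced by a distance $r$. The chain restricts only the product $(\mu_Fr)(L_Fr)$, which explains the geometric mean in $B_N$.

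### 3.2 A finite set of tasks

On a finite sum, a method such as FO-MuML queries each task many times. It still faces the same limit, because every inner loop starts afresh.

**Definition 2.** An inner loop started at $x$ is *coordinate-free* if its query displacements $z_k-x$ and its output are linear combinations of the gradients it has already observed. The coefficients may be arbitrary functions of the observed values and of the inner products of those gradients.

**Theorem 3.** *There are two tasks on $\mathbb R^{N+1}$ with $\sigma_*=1$ and $\|x^*\|=B_N$ such that, for every coordinate-free inner loop with $N$ queries, the two outputs at $x=0$ sum to zero.*

A full-batch method that starts at $0$ and moves in the span of the averaged outputs therefore never moves. Outer momentum does not help, nor does changing the inner loop between rounds.

## 4 An optimal algorithm

### 4.1 Two moving averages

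Fix a task $f$ and a model $x$. A query at $z$ gives two estimates of the meta-gradient:
$$a(z)=\frac{\nabla f(z)+\mu(x-z)}{1+\alpha\mu},\qquad b(z)=\frac{\nabla f(z)+L(x-z)}{1+\alpha L}.$$
They are the meta-gradients at $x$ of the lower and upper quadratic models of $f$ at $z$. Set
$$\rho_k=\frac{C_{k-1}}{C_k},\qquad\theta_k=\frac{S_{k-1}}{(1-q)S_k}.$$

> **Algorithm 1.** Input: $x^0$, stepsize $\beta$, batch size $\tau$, budget $N$. For $t=0,1,\dots$:
>
> 1. Sample $\tau$ independent tasks and put $x=x^t$.
> 2. For each sampled task $f$, set $m_0=u_0=b_0=0$. For $k=1,\dots,N$, compute
> $$\begin{aligned}z_k&=x-\alpha\big(\theta_kb_{k-1}+(1-\theta_k)m_{k-1}\big),\qquad a_k=a(z_k),\quad b_k=b(z_k),\\ m_k&=\rho_km_{k-1}+(1-\rho_k)a_k,\\ u_k&=\rho_k^2u_{k-1}+(1-\rho_k^2)a_k.\end{aligned}$$
> 3. With $m=m_N$ and $u=u_N$, each task returns
> $$G_f(x)=\frac{2\mu_F\,m+(L_F-\mu_F)\,u}{L_F+\mu_F}.$$
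> 4. Set $x^{t+1}=x^t-\frac\beta\tau\sum_fG_f(x^t)$.

The points $z_k$ and $x-\alpha m_k$ are the iterates of ITEM on the inner problem. The new ingredient is the average $u$, which uses the squared decay factors. When $F$ is ill-conditioned, $u$ carries almost all the weight.

**Lemma 2.** *For every task $f$ and every $x$:*

1. $\|m-\nabla F_f(x)\|\le\delta\|\nabla F_f(x)\|$.
2. $\|u-m\|\le\delta\|m\|$.
3. *If $\mu>0$, then for every $x'$, with $g=\nabla F_f(x')$ and $v=x-x'$,*
$$(\mu_F+L_F)\,\langle G_f(x)-\nu g,\ v\rangle\ \ge\ \nu\mu_FL_F\|v\|^2+\|m-g\|^2-\delta^2\|g\|^2.\tag{3}$$

Part 1 is the known guarantee of ITEM. Part 3 is the key estimate. Taking $x'=x^*$ and averaging over tasks shows that every zero of $\mathbb E\,G_f$ lies within $B_N\sigma_*$ of $x^*$. This matches Theorem 3 exactly.

### 4.2 Convergence guarantees

**Theorem 4.** *Let $\alpha>0$, $N\ge1$ and $0<\beta\le1/(6L_F)$. The iterates of Algorithm 1 satisfy*
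$$\mathbb E\|x^t-x^*\|^2\le(1-\beta\nu\mu_F)^t\|x^0-x^*\|^2+(1+6\beta L_F)B_N^2\sigma_*^2+\frac{6\beta\sigma_*^2}{\nu\mu_F\tau}.$$

By Lemma 1, $1/\nu=1+\omega_N^2\le1+1/(qN^2)$. Also $L_F/\mu_F=q\kappa$. With the largest stepsize, the first term therefore halves every
$$O\Big(\frac{L_F}{\mu_F}+\frac{\kappa}{N^2}\Big)$$
outer iterations. Once $N\ge\sqrt{1+\alpha L}$, this is the rate of SGD with exact meta-gradients.

### 4.3 The nonconvex case

Write $\sigma^2(x)=\mathbb E\|\nabla F_f(x)-\nabla F(x)\|^2$.

**Theorem 5.** *Consider the nonconvex case, put $\hat L=L/(1-\alpha L)$, and let the tasks in Algorithm 1 return $m$.*

1. *Every $x$ with $\mathbb E\,m=0$ satisfies $\|\nabla F(x)\|\le\omega_N\sigma(x)$.*
2. *If $\sigma(x)\le\sigma$ everywhere, $F\ge F^*$ and $0<\beta\le1/(2\hat L)$, then*
$$\min_{j<t}\mathbb E\|\nabla F(x^j)\|^2\le\omega_N^2\sigma^2+\frac{2(F(x^0)-F^*)}{\nu\beta t}+\frac{2\beta\hat L\sigma^2}{\nu\tau}.$$
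3. *There are two tasks, bounded below, with $\sigma(0)=1$ and $\|\nabla F(0)\|=\omega_N$, on which the outputs of every coordinate-free inner loop with $N$ queries cancel at $0$.*

Here $\omega_N\sim(\alpha L)^N$ as $\alpha\to0$. This is the order that Hanzely (2023) obtains for FO-MuML on nonconvex tasks. The optimality claim is narrower than Theorem 1: it concerns coordinate-free loops and the variance at the fixed point.

## 5 Do existing inner loops reach the limit?

**Proposition 1.** *Let $\alpha L<1$ and $\varphi(\lambda)=1-(-\alpha\lambda)^N$. There is a distribution on two scalar quadratics with $\sigma_*=1$ on which the unique zero of the mean FO-MuML update lies at distance*
$$\frac{(\alpha L)^N-(\alpha\mu)^N}{2\sqrt{\mu_FL_F\,\varphi(\mu)\varphi(L)}}$$
*from $x^*$.*

For $\kappa\ge2$, this distance is at least $(\alpha L)^N/(8\sqrt{\mu L})$, so the known analysis of FO-MuML is tight. As $\alpha\to0$, its ratio to $B_N$ tends to $2^{N-1}(L^N-\mu^N)/(L-\mu)^N\ge2^{N-1}$.

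The natural remedy is to solve the inner problem with ITEM and return the resulting estimate $m$. On ill-conditioned problems this can be worse than FO-MuML.

**Proposition 2.** *Fix $N\ge2$ and $0<\mu<L$. For all sufficiently small $\alpha$, there are two tasks on $\mathbb R^2$ with $\sigma_*=1$ whose estimates $m$ cancel at $x=0$, while*
$$\|x^*\|=\frac{q}{2\mu_F(C_N-1)}=\Big(\frac{\sqrt\kappa}{2}+o(1)\Big)B_N .$$

## 6 Conclusion

With $N$ queries per task, the minimax distance to the solution of (1) tends to exactly $B_N\sigma_*$, and a memoryless first-order method attains it. The result concerns a hard budget, high dimension, and known $\mu$ and $L$. It does not apply to methods that revisit tasks with warm starts, or to unbiased estimators with an unbounded random budget (Asi et al., 2021). The exact limit for the function value $F(\hat x)-F(x^*)$ remains open.

## Appendix A: Proofs of the upper bounds

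Put $\gamma_k=C_k-C_{k-1}>0$. The definition of $C_k$ gives
$$qS_k=\gamma_k^2,\qquad(1-q)S_k-S_{k-1}=2\gamma_kC_{k-1},\qquad(1+q)S_k-S_{k-1}=2\gamma_kC_k.\tag{4}$$
In particular, $\theta_k\in[0,1)$. The definitions of $a$ and $b$ give
$$b(z)=q\,a(z)+(1-q)\,y,\qquad\text{where }y=(x-z)/\alpha.\tag{5}$$

### A.1 Proof of Lemma 1

Let $s_k=\sqrt{S_k}$. Then $\gamma_k=\sqrt q\,s_k\le\sqrt q\,C_k$, so $C_N\le(1-\sqrt q)^{-N}$.

Concavity of $C\mapsto\sqrt{C^2-1}$ gives $s_k-s_{k-1}\ge\gamma_kC_k/s_k=\sqrt q\,C_k$. Hence $s_N\ge N\sqrt q$. Adding $\gamma_k=\sqrt q\,s_k$ to the same inequality yields
$$(1-\sqrt q)(C_k+s_k)\ge C_{k-1}+s_{k-1},$$
and so $2C_N\ge(1-\sqrt q)^{-N}$.

Finally, (2) implies $1+q\le(1-q)C_k/C_{k-1}\le1+\sqrt q$. Since $1-q\sim\alpha(L-\mu)$ as $\alpha\to0$, the last claim follows. ∎

### A.2 Proof of Lemma 2

**Step 1: two-point inequality.** The function $h=f-\frac\mu2\|\cdot-x\|^2$ is convex and $(L-\mu)$-smooth. Therefore
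$$h(z)\ge h(z')+\langle\nabla h(z'),z-z'\rangle+\frac{\|\nabla h(z)-\nabla h(z')\|^2}{2(L-\mu)}.$$
Note that $\nabla h(z)=(1+\alpha\mu)a(z)$ and $\nabla h(z)+(L-\mu)(x-z)=(1+\alpha L)b(z)$. Define
$$\ell(z)=\frac{\frac12\|\nabla h(z)\|^2-(L-\mu)h(z)}{(1+\alpha\mu)(1+\alpha L)}.$$
The inequality then rearranges to
$$\ell(z)-\ell(z')\le\langle a(z'),\,b(z)-b(z')\rangle.\tag{6}$$

**Step 2: identities of the inner loop.** By (4) and (5),
$$\begin{aligned}C_km_k&=C_{k-1}m_{k-1}+\gamma_ka_k,\\ C_k^2u_k&=C_{k-1}^2u_{k-1}+(S_k-S_{k-1})a_k,\\ S_kb_k&=S_{k-1}b_{k-1}+2\gamma_kC_{k-1}m_{k-1}+\gamma_k^2a_k.\end{aligned}$$
The first and third lines imply
$$\langle a_k,\,S_kb_k-S_{k-1}b_{k-1}\rangle=\|C_km_k\|^2-\|C_{k-1}m_{k-1}\|^2.\tag{7}$$
Moreover,
$$C_k^2u_k+S_kb_k=2C_k^2m_k.\tag{8}$$
Indeed, both sides vanish at $k=0$, and both increase by $2\gamma_k(C_ka_k+C_{k-1}m_{k-1})$ at step $k$.

**Step 3: a certificate valid at every point.** Take any $z$, and write $a=a(z)$ and $b=b(z)$. Sum (6) over the following pairs:

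- $(z,z_k)$ with weight $S_k-S_{k-1}$, for $1\le k\le N$;
- $(z_{k-1},z_k)$ with weight $S_{k-1}$, for $2\le k\le N$;
- $(z_N,z)$ with weight $S_N$.

The values of $\ell$ cancel, leaving
$$0\le C_N^2\langle u,b\rangle-\sum_{k=1}^N\langle a_k,S_kb_k-S_{k-1}b_{k-1}\rangle+S_N\langle a,b_N-b\rangle .$$
Apply (7) and (8), and divide by $C_N^2$:
$$\|m\|^2\le\langle u,b\rangle+\langle2m-u,a\rangle-\nu\langle a,b\rangle.\tag{9}$$

**Step 4: choosing $z$.** Let $z=x'-\alpha g$ with $g=\nabla F_f(x')$. Then $\nabla f(z)=g$, so $a=g+\mu_Fv$ and $b=g+L_Fv$. Inequality (9) becomes
$$\|m-g\|^2-\delta^2\|g\|^2+\nu\mu_FL_F\|v\|^2\le\big\langle2\mu_Fm+(L_F-\mu_F)u-\nu(\mu_F+L_F)g,\ v\big\rangle .$$
This is part 3, and the case $x'=x$ is part 1.

For part 2, multiply (9) by $\nu$ and rewrite it as
$$\langle\nu a-u,\ \nu b-(2m-u)\rangle\le\delta^2\|m\|^2-\|u-m\|^2 .$$
Choose $z$ so that $(1-q)\nu y=2m-u-qu$. By (5), the left side then equals $q\|\nu a-u\|^2\ge0$. ∎

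### A.3 Proof of Theorem 4

Condition on $x^t$. Write $v=x^t-x^*$, $g_f=\nabla F_f(x^*)$ and $X=\mathbb E\|m-g_f\|^2$. Since $\mathbb E\,g_f=0$, inequality (3) gives
$$(\mu_F+L_F)\langle\mathbb E\,G_f,v\rangle\ge\nu\mu_FL_F\|v\|^2+X-\delta^2\sigma_*^2 .$$

The vector $G_f$ is a convex combination of $m$ and $u$. By part 2 of Lemma 2,
$$\|G_f-g_f\|\le\|m-g_f\|+\delta\|m\|\le2\|m-g_f\|+\delta\|g_f\| .$$
For the batch mean $\hat G$, the Minkowski and Cauchy–Schwarz inequalities give
$$\mathbb E\|\hat G\|^2\le\big(2\sqrt X+\delta\sigma_*+\sigma_*/\sqrt\tau\big)^2\le6\big(X+\delta^2\sigma_*^2+\sigma_*^2/\tau\big).$$

Put $\eta=2\beta/(\mu_F+L_F)\ge\beta/L_F$. Then $6\beta^2\le6\beta L_F\,\eta\le\eta$. When we expand $\|v-\beta\hat G\|^2$, the coefficient of $X$ is therefore nonpositive, and
$$\mathbb E\|x^{t+1}-x^*\|^2\le(1-\eta\nu\mu_FL_F)\|v\|^2+\eta\Big((1+6\beta L_F)\delta^2+\frac{6\beta L_F}{\tau}\Big)\sigma_*^2 .$$
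Unroll this recursion, using $\beta\nu\mu_F\le\eta\nu\mu_FL_F<1$ and $\delta^2/(\nu\mu_FL_F)=B_N^2$. ∎

### A.4 Proof of Theorem 5, parts 1 and 2

Let $e=m-\nabla F_f(x)$, $\bar e=\mathbb E\,e$ and $\bar m=\mathbb E\,m$. By part 1 of Lemma 2,
$$\|\bar e\|^2\le\mathbb E\|e\|^2\le\delta^2\big(\|\nabla F(x)\|^2+\sigma^2(x)\big).$$
If $\bar m=0$, then $\bar e=-\nabla F(x)$, and part 1 follows.

The variance of $m$ is at most $2\sigma^2+2(\mathbb E\|e\|^2-\|\bar e\|^2)$. Also,
$$2\langle\nabla F(x),\bar m\rangle=\|\nabla F(x)\|^2+\|\bar m\|^2-\|\bar e\|^2 .$$
Smoothness and $\hat L\beta\le1/2$ give, for the next iterate $x^+$,
$$\begin{aligned}\mathbb EF(x^+)&\le F(x)-\frac\beta2\big(\|\nabla F(x)\|^2-\mathbb E\|e\|^2\big)+\frac{\hat L\beta^2\sigma^2}{\tau}\\ &\le F(x)-\frac\beta2\big(\nu\|\nabla F(x)\|^2-\delta^2\sigma^2\big)+\frac{\hat L\beta^2\sigma^2}{\tau}.\end{aligned}$$
Summing over $t$ iterations proves part 2. ∎

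## Appendix B: Proofs of the lower bounds

In this appendix, $a(z)$ and $b(z)$ are taken at $x=0$, so $y=-z/\alpha$. For a concave function, $\partial$ denotes the superdifferential.

### B.1 Building tasks

For a concave $\psi:\mathbb R^d\to\mathbb R$, define
$$f_\psi(z)=\frac\mu2\|z\|^2+\frac{\alpha(1+\alpha\mu)}{1-q}\min_b\Big\{\frac{\|b-(1-q)y\|^2}{2q}-\psi(b)\Big\}.\tag{10}$$

**Lemma 3.** *The function $f_\psi$ belongs to $\mathcal F_{\mu,L}$. Its pair $(a(z),b(z))$ is the unique pair satisfying $b=qa+(1-q)y$ and $a\in\partial\psi(b)$. If $g+\mu_Fv\in\partial\psi(g+L_Fv)$, then $\nabla F_{f_\psi}(-v)=g$.*

*Proof.* The minimum in (10) is a Moreau envelope of $-\psi$. It is therefore convex and $(1/q)$-smooth as a function of $(1-q)y$. The second term of (10) is thus convex in $z$, with smoothness constant $(1+\alpha\mu)(1-q)/(\alpha q)=L-\mu$.

The minimizer $b$ is characterized by $a:=(b-(1-q)y)/q\in\partial\psi(b)$. Differentiation gives $\nabla f_\psi(z)=\mu z+(1+\alpha\mu)a$. Hence $a=a(z)$, and $b=b(z)$ by (5).

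For the last claim, take $z=-v-\alpha g$. The pair $(g+\mu_Fv,\ g+L_Fv)$ satisfies both conditions. So $\nabla f_\psi(z)=g$, and $z$ solves the inner problem at $-v$. ∎

### B.2 The chain

Let $\chi_k=C_k/\gamma_k>1$. By (4),
$$1+\chi_kS_{k-1}-S_k(\chi_k-1)(1-q\chi_k)=(\gamma_k\chi_k-C_k)^2=0.\tag{11}$$
In particular, $1-q\chi_k>0$.

Choose positive numbers $c_1,\dots,c_N$ with $\sum_kc_k^2=1$ such that
$$E_k:=(\chi_k-1)(1-q\chi_k)c_k^2\quad\text{equals}\quad\chi_{k+1}c_{k+1}^2\quad\text{for }k<N.$$
These equations fix the ratios of the $c_k$. By (11), $S_kE_k=c_k^2+S_{k-1}E_{k-1}$, where the last term is absent for $k=1$. Summing gives $E_N=1/S_N=\omega_N^2$.

Fix a margin $\epsilon\in[0,\omega_N^2/N)$ and positive numbers $\xi,\zeta$ with
$$\xi\zeta=\omega_N^2-N\epsilon .$$
For orthonormal vectors $e_1,\dots,e_{N+1}$, put $c=\sum_{k\le N}c_ke_k$ and
$$w_k=\sum_{j<k}c_je_j+\chi_kc_ke_k\quad(k\le N),\qquad w_{N+1}=c+\xi e_{N+1}.$$
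Let $h_1=0$ and $h_{k+1}=h_k+q\chi_k(\chi_k-1)c_k^2+\epsilon$. Define
$$\psi_0(b)=R-\|b\|^2/q,\qquad\psi_k(b)=\langle w_k,b\rangle+h_k,\qquad\psi^{(k)}=\min_{0\le j\le k}\psi_j .$$
Here $R$ is any constant with $\psi_0(b^*)\ge\psi_{N+1}(b^*)$ at the point $b^*=c+\zeta e_{N+1}$.

Write $f^{(k)}=f_{\psi^{(k)}}$, $\psi=\psi^{(N+1)}$ and $f=f_\psi$. For $k\le N$, the function $f^{(k)}$ depends only on $e_1,\dots,e_k$.

**Lemma 4.**

1. $c+\xi e_{N+1}\in\partial\psi(c+\zeta e_{N+1})$.
2. *There is $K>0$, independent of the dimension and of the vectors $e_j$, with the following property. Suppose $k\le N$ and $|\langle z,e_j\rangle|\le\epsilon\|z\|/K$ for all $j\ge k$. Then $f$ and $f^{(k)}$ have the same value and gradient at $z$. If $\epsilon>0$, they agree near $z$.*
3. *If $k\le N$ and $z\in\operatorname{span}(e_1,\dots,e_{k-1})$, then $\nabla f(z)\in\operatorname{span}(e_1,\dots,e_k)$.*

*Proof.* For $1\le k<N$,
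$$\psi_{k+1}(b^*)-\psi_k(b^*)=\chi_{k+1}c_{k+1}^2-E_k+\epsilon=\epsilon .$$
For $k=N$, the difference is $\xi\zeta-E_N+\epsilon=-(N-1)\epsilon$. Thus $\psi_{N+1}$ attains the minimum at $b^*$, which proves part 1.

For part 2, let $(a,b)$ be the pair of $f^{(k)}$ at $z$. It suffices to show that $\psi_j(b)\ge\psi^{(k)}(b)$ for all $j>k$. Then $\psi\le\psi^{(k)}$ holds with equality at $b$, so (10) has the same minimizer and value for both functions. If these inequalities are strict, they persist near $z$, because $b$ is continuous in $z$.

There is a constant $R'$ such that $\psi_0$ is strictly the smallest piece whenever $\|b\|\ge R'$. So assume $\|b\|<R'$. Then $\|a\|$ is bounded by a constant, and (5) gives $\|y\|\le Y$ for a constant $Y$.

Since $a\in\partial\psi^{(k)}(b)$, there are convex weights $\pi_0,\dots,\pi_k$ with $a=\sum_{j=1}^k\pi_jw_j-2\pi_0b/q$. Hence
$$b=\frac{q\sum_{j=1}^k\pi_jw_j+(1-q)y}{1+2\pi_0}.\tag{12}$$
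It follows that $\langle b,e_k\rangle\le q\chi_kc_k+\epsilon Y/K$, and that $|\langle b,e_j\rangle|\le\epsilon Y/K$ for $j>k$.

For $j>k$, the vector $w_j-w_k$ equals $-(\chi_k-1)c_ke_k$ plus a combination of $e_{k+1},\dots,e_j$. Also $h_j\ge h_{k+1}$. Therefore
$$\psi_j(b)-\psi_k(b)\ge\epsilon-\frac{\epsilon Y}{K}\sqrt{N+1}\,\|w_j-w_k\|\ge\frac\epsilon2$$
for $K$ large enough. This proves part 2.

Under the hypothesis of part 3, part 2 applies, and (12) places $b$ in $\operatorname{span}(e_1,\dots,e_k)$. The same then holds for $a$ and for $\nabla f(z)$. ∎

For $\mu>0$ we always choose
$$r=\sqrt{\frac{\omega_N^2-N\epsilon}{\mu_FL_F}},\qquad\xi=\mu_Fr,\qquad\zeta=L_Fr .$$
Lemma 3 and part 1 of Lemma 4 then give
$$\nabla F_f(-re_{N+1})=c,\qquad\|c\|=1.\tag{13}$$

### B.3 Proof of Theorem 2

Choose $\epsilon>0$, and then $0<\eta\le\min\{1,\epsilon/K\}$, so that $r\sqrt{1-\eta^2}\ge(1-\varepsilon)B_N$.

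Split $\mathbb R^d$ into two orthogonal subspaces of dimension $d/2$. Draw $e_{N+1}$ once, uniformly from the unit sphere of the first. A task is the function $f$ built from this vector and an independent uniformly random orthonormal frame $e_1,\dots,e_N$ in the second. Since $\mathbb E\,c=0$, equation (13) shows that $x^*=-re_{N+1}$ and $\sigma_*=1$.

Consider a simulated run in which the $k$-th query to each task is answered using that task's function $f^{(k)}$. We say that this answer reveals $e_k$.

Just before such a query, condition on the algorithm's random seed and on all revealed vectors. The query point $z$ is then fixed. Each $e_j$ with $j\ge k$, including $e_{N+1}$, is uniform on the unit sphere of a subspace of dimension at least $d/2-N$. By concentration on the sphere,
$$\mathbb P\big(|\langle z,e_j\rangle|>\eta\|z\|\big)\le2e^{-\eta^2(d/2-N)/2}.$$
The same bound holds for the simulated output $\hat x$ and the vector $e_{N+1}$.

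There are at most $(TN+1)(N+1)$ such events. Take $c_0=\eta^2/8$. For $T\le e^{c_0d}$ and large $d$, none of them occurs with probability at least $1-\varepsilon$. In that case part 2 of Lemma 4 shows, by induction on the queries, that the real and simulated runs coincide. Furthermore,
$$\|\hat x-x^*\|^2\ge\|\hat x\|^2-2\eta r\|\hat x\|+r^2\ge(1-\eta^2)r^2 .$$
By averaging, some fixed $e_{N+1}$ gives the same probability bound. ∎

### B.4 Proof of Theorem 1

The output $\hat x=0$ has risk at most $D^2$. Now run Algorithm 1 for $T$ iterations with $x^0=0$, $\tau=1$ and $\beta=T^{-1/2}/(6L_F)$. It has budget $N$. Theorem 4 bounds its risk by $B_N^2\sigma^2+o(1)$, uniformly in $d$ and $\mathcal P$.

Conversely, replacing each task $f$ by $s^2f(\cdot/s)$ preserves $\mathcal F_{\mu,L}$ and multiplies both $x^*$ and $\sigma_*$ by $s$. Apply Theorem 2 with $s=\min\{\sigma,D/B_N\}$. This gives $\mathcal R(N,T)\ge(1-\varepsilon)^3s^2B_N^2$ for every $T$ and every $\varepsilon\in(0,1)$. ∎

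### B.5 Proofs of Theorem 3 and of Theorem 5, part 3

Take $\epsilon=0$ and $d=N+1$. Let $\Sigma$ negate $e_1,\dots,e_N$ and fix $e_{N+1}$. The two tasks are $f$ and $f\circ\Sigma$.

Start a coordinate-free loop on $f$ at $0$. By part 3 of Lemma 4 and induction, all its query points and gradients lie in $\operatorname{span}(e_1,\dots,e_N)$, where $\Sigma=-I$. By induction again, the run on $f\circ\Sigma$ has the negated points and gradients, with the same values and inner products. The two outputs therefore cancel.

For $\mu>0$, equation (13) gives the meta-gradients $\pm c$ at $-B_Ne_{N+1}$. This proves Theorem 3.

In the nonconvex case, take $\xi=\zeta=\omega_N$. Lemma 3 with $v=0$ gives the meta-gradients $\pm c+\omega_Ne_{N+1}$ at $0$. Hence $\sigma(0)=1$ and $\|\nabla F(0)\|=\omega_N$. For large $\|z\|$, only $\psi_0$ is active, so $a=-2b/q$ and $\nabla f(z)=(\mu+2L)z/3=Lz/3$. Both tasks are therefore bounded below. ∎

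### B.6 Proof of Proposition 1

On a scalar quadratic of curvature $\lambda$, FO-MuML returns
$$\sum_{j=0}^{N-1}(-\alpha\lambda)^jf'(x)=\varphi(\lambda)F_f'(x).$$
Take curvature $\mu$ with probability $p$ and curvature $L$ otherwise. Choose the linear terms so that the meta-gradients at $0$ are $\sqrt{(1-p)/p}$ and $-\sqrt{p/(1-p)}$, respectively. Then $x^*=0$ and $\sigma_*=1$.

The mean update is affine with positive slope, and its zero has absolute value
$$\frac{\sqrt{p(1-p)}\,|\varphi(\mu)-\varphi(L)|}{p\,\mu_F\varphi(\mu)+(1-p)L_F\varphi(L)} .$$
Choose $p$ so that the two terms in the denominator are equal. ∎

### B.7 Proof of Proposition 2

Let $r=q/(2\mu_F(C_N-1))$ and $s=(1-q)/4$. Define
$$w=e_1+\mu_Fre_2,\qquad n=s(e_1-e_2),\qquad b^\circ=q(w+n),$$
$$\psi(b)=\langle w,b\rangle+\min\{0,\langle n,b-b^\circ\rangle\}.$$
As $\alpha\to0$ we have $s=\Theta(\alpha)$. Since $N\ge2$, Lemma 1 gives $1/C_2=O(\alpha^2)$ and $r=O(\alpha^2)$.

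Any point of the form $b=w+\pi n+O(\alpha^2)$ with $\pi\ge0$ satisfies
$$\langle n,b-b^\circ\rangle\ge(1-q)\langle n,w\rangle-\|n\|^2-O(\alpha^3)=2s^2-O(\alpha^3)>0 .$$
Hence $w\in\partial\psi(b)$ at every such point.

Run the inner loop of Algorithm 1 on $f_\psi$ at $x=0$. By Lemma 3, $(a_1,b_1)=(w+n,b^\circ)$. Suppose that $a_2=\dots=a_{k-1}=w$ for some $k\ge2$. The recursion is linear with nonnegative coefficients. Together with (8), this shows that the candidate $a_k=w$ gives
$$b_k=\frac{C_k-1}{C_k+1}\,w+\pi n\quad\text{for some }\pi\ge0 .$$
This point has the form above, so $a_k=w$ by the uniqueness in Lemma 3.

Consequently, $C_Nm=(C_N-1)w+(C_1-1)n$. Since $C_1-1=2q/(1-q)$, our choice of $r$ makes the $e_2$-coordinate of $m$ vanish.

The point $e_1+L_Fre_2$ also has the form above, so $\nabla F_{f_\psi}(-re_2)=e_1$ by Lemma 3. Take as the second task the image of $f_\psi$ under the reflection $e_1\mapsto-e_1$. The two estimates $m$ then cancel, while $x^*=-re_2$ and $\sigma_*=1$. Finally,
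$$\frac r{B_N}=\frac{q\sqrt{C_N^2-1}}{2(C_N-1)}\sqrt{\frac{L_F}{\mu_F}}\ \longrightarrow\ \frac{\sqrt\kappa}{2}\qquad\text{as }\alpha\to0 .\qquad∎$$
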